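# A Short Proof of a Second-Order Sufficient Optimality Condition in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Hoehener's second-order sufficient condition for a strict weak local minimum. It concerns the Bolza problem with a fixed initial state and one smooth, nondegenerate inequality constraint on the control. As in the original statement, the data and the reference control need only be measurable in time. One explicit formula turns an admissible variation into a test direction, and one quantity controls all the errors. The proof uses only Taylor's formula, Gronwall's lemma and an integration by parts, and it also yields quadratic growth of the cost.

**Résumé**

*Une preuve courte d'une condition suffisante du second ordre en contrôle optimal.* Nous redémontrons la condition de Hoehener pour un minimum local faible strict, dans le problème de Bolza à état initial fixé, avec une contrainte d'inégalité lisse et non dégénérée sur le contrôle. Aucune continuité en temps n'est requise. La preuve repose sur une direction test explicite et donne aussi la croissance quadratique du coût.

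## 1 Introduction

The subject of this note is a sufficiency theorem of Hoehener [4, Thm. 3.2] for the problem

$$\text{Minimize } J(u):=\varphi(x(1))+\int_0^1\ell(t,x(t),u(t))\,dt, \tag{P}$$

where $x\colon[0,1]\to\mathbb R^n$ is absolutely continuous, $u\colon[0,1]\to\mathbb R^m$ is measurable, and

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\qquad x(0)=x_0. \tag{1}$$

The control sets are $U(t)=\{v\in\mathbb R^m\mid g(t,v)\le0\}$, with $g$ real-valued. We call a solution $(x,u)$ of (1) a *process* and write $\mathcal U$ for the set of measurable selections of $U$.

**Definition 1.1** *We call a process $(\bar x,\bar u)$ a* strict weak local minimizer *when $J(\tilde u)>J(\bar u)$ for every $\tilde u\in\mathcal U$ with $\|\tilde u-\bar u\|_\infty$ positive and small enough.*

The theorem derives this property from the coercivity of a quadratic form on an enlarged critical cone. The argument outlined in [4] decomposes $\tilde u-\bar u$ into a tangent, a second-order tangent and a remainder. It regroups these according to a sign condition and then appeals to the variational analysis of [5].

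The closest other work is that of Osmolovskii. For autonomous $C^2$ data and bounded controls, a theorem of the same kind is stated in the survey [8, Thm. 4.1], which traces it to [6] and refers to [7] for a proof. The paper [7], itself written to simplify earlier proofs, also uses second-order tangents. It assumes growth of the Hamiltonian on the set where the multiplier is small, and names that set as its main difficulty.

Our proof needs no second-order tangents, no second-order expansion of the state, and no separate analysis of small multipliers. We replace the normal component of $\tilde u-\bar u$ by the value of the constraint, or by zero where the multiplier is large. The resulting direction lies exactly in the required cone. Its $L^1$ distance to $\tilde u-\bar u$ is at most a constant times the growth that we want to prove, so all errors are absorbed at once. A few more lines give Osmolovskii's form of the condition for (P) (Corollary 3.2).

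The contribution is this proof; the conditions themselves are known, and so are several ingredients. Expanding the cost by means of the adjoint state is classical. Cones defined by a threshold on the multiplier appear in [2, 3, 8]. Absorbing quadratic errors into first-order $L^1$ growth is a familiar device for box constraints, see Casas, Tröltzsch and Unger [2] and Casas and Mateos [1]. Formula (6) below makes it work directly for curved, possibly nonconvex, control sets.

## 2 Notations and assumptions

Fix a process $(\bar x,\bar u)$ of finite cost. The argument $[t]$ means evaluation along it, and primes denote derivatives in $(x,u)$. For a symmetric bilinear form $A$ we write $Az^2:=A(z,z)$. Let $B(z,\rho)$ be the open ball, $T(t)$ the Bouligand tangent cone to $U(t)$ at $\bar u(t)$, and

$$\mathcal T_B:=\{t\in[0,1]\mid \bar u(t)\in\partial U(t)\}.$$

We assume the following, for some $\rho_0,K>0$ and some nondecreasing function $\omega$ with $\omega(0+)=0$.

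**(H1)** $\varphi$ is of class $C^2$. Each $\phi\in\{f,\ell,g\}$ is measurable in $t$. For a.e. $t$ it is twice differentiable on $B(\bar x(t),\rho_0)\times B(\bar u(t),\rho_0)$, with $g$ regarded as constant in $x$, and on this set
$$\|\phi''(t,x,u)\|\le K,\qquad \|\phi''(t,x,u)-\phi''[t]\|\le\omega\big(|x-\bar x(t)|+|u-\bar u(t)|\big).$$

**(H2)** $f_x[\cdot]$ and $\ell_x[\cdot]$ are integrable, and $f_u[\cdot]$ and $\ell_u[\cdot]$ are essentially bounded.

**(H3)** $|\nabla_ug[t]|=1$ for a.e. $t\in\mathcal T_B$.

Assumptions (A1)–(A4) of [4] imply these, with $\omega$ linear. The normalization (H3) is also made in [4]. If only $|\nabla_ug[t]|\ge\mu>0$ is known on $\mathcal T_B$, one obtains it by dividing $g(t,\cdot)$ by $|\nabla_ug[t]|$ there.

Up to a null set, $\mathcal T_B=\{t\mid g[t]=0,\ \nabla_ug[t]\ne0\}$, so $\mathcal T_B$ is measurable. Put
$$\nu(t):=\nabla_ug[t],\quad G(t):=g_{uu}[t]\quad\text{on }\mathcal T_B,\qquad \nu(t):=0,\quad G(t):=0\quad\text{elsewhere}.$$
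Then $T(t)=\{v\mid\langle\nu(t),v\rangle\le0\}$ a.e. For $t\in\mathcal T_B$, the projection onto the hyperplane $\partial T(t)$ is
$$\pi(t)v=v-\langle\nu(t),v\rangle\nu(t).$$
For other $t$ we let $\pi(t):=0$. From now on, pointwise relations hold almost everywhere and $t$ is often omitted.

## 3 Main results

Let $\mathcal H(t,x,p,u):=\langle p,f(t,x,u)\rangle-\ell(t,x,u)$. The triple $(\bar x,\bar u,p)$ is an *extremal* if $p$ is absolutely continuous and
$$-\dot p(t)=\mathcal H_x[t],\qquad p(1)=-\nabla\varphi(\bar x(1)),\qquad \mathcal H_u[t]v\le0\quad\text{for all }v\in T(t),$$
where $[t]$ now includes $p(t)$. By the description of $T(t)$, the last condition says that
$$\mathcal H_u[t]=\lambda(t)\nu(t),\qquad\text{where }\lambda(t):=|\mathcal H_u[t]|.$$
The multiplier $\lambda$ vanishes off $\mathcal T_B$, and it is essentially bounded by (H2).

For $u\in L^\infty([0,1];\mathbb R^m)$, let $y$ solve
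$$\dot y=f_x[t]y+f_u[t]u,\qquad y(0)=0, \tag{2}$$
and set
$$\Omega(u):=\varphi''(\bar x(1))\,y(1)^2+\int_0^1\Big(\lambda\,G(\pi u)^2-\mathcal H''[t](y,u)^2\Big)dt .$$
Given $\gamma_1>0$, let $S:=\{t\mid\lambda(t)\ge\gamma_1\}$ and
$$\mathcal C:=\{u\in L^\infty\mid \langle\nu,u\rangle\le0\text{ on }[0,1],\ \ \langle\nu,u\rangle=0\text{ on }S\}.$$
These are exactly the test directions of [4]: $u(t)\in T(t)$ on $\mathcal T_B$ and $u(t)\in\partial T(t)$ on $S$. Likewise, (3) below is inequality (4) of [4].

**Theorem 3.1** *Assume (H1)–(H3), and let $(\bar x,\bar u,p)$ be an extremal. Suppose that, for some $\gamma_1,\gamma_2>0$,*
$$\Omega(u)\ge\gamma_2\|u\|_2^2\qquad\text{for all }u\in\mathcal C. \tag{3}$$
*Then for every $\theta\in(0,1)$ there is $\rho>0$ such that all $\tilde u\in\mathcal U$ with $\|\tilde u-\bar u\|_\infty\le\rho$ satisfy*
$$J(\tilde u)-J(\bar u)\ \ge\ \theta\int_0^1\Big(\lambda(t)\,|g(t,\tilde u(t))|+\frac{\gamma_2}2|\tilde u(t)-\bar u(t)|^2\Big)dt. \tag{4}$$
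*In particular, $(\bar x,\bar u)$ is a strict weak local minimizer of (P).*

**Remark 1** For $u\in\mathcal C$ we have $\pi u=u$ on $S$, so deleting $\pi$ changes $\Omega(u)$ by at most $2K\gamma_1\|u\|_2^2$. Lowering $\gamma_1$ only shrinks $\mathcal C$. Hence the existence of $\gamma_1,\gamma_2$ satisfying (3) is equivalent to the same property for the usual Hessian of the Lagrangian, which is the form used in [8, Thm. 4.1].

**Proof of Theorem 3.1.** Let $\tilde u\in\mathcal U$, $w:=\tilde u-\bar u$ and $\varepsilon:=\|w\|_\infty<\rho_0$. Define the slack $s(t):=-g(t,\tilde u(t))\ge0$ on $\mathcal T_B$, and $s(t):=0$ elsewhere. The integral in (4) is
$$E:=\int_0^1\Big(\lambda s+\frac{\gamma_2}2|w|^2\Big)dt .$$
The symbols $O$ and $o$ refer to $\varepsilon\to0$. They, and the constants $C$, are uniform in $t$ and $\tilde u$.

*Step 1: the test direction.* Since $g[t]=0$ on $\mathcal T_B$, Taylor's formula gives
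$$\langle\nu,w\rangle+s=-\tfrac12Gw^2+o(|w|^2). \tag{5}$$
Off $\mathcal T_B$ this is trivial. In particular $s=O(\varepsilon)$ and $E=O(\varepsilon)$. Define
$$u:=w-\big(\langle\nu,w\rangle+s\big)\nu+\mathbf 1_S\,s\,\nu. \tag{6}$$
Then $u=O(\varepsilon)$, and $\langle\nu,u\rangle$ equals $0$ on $S$ and $-s$ elsewhere. Thus $u\in\mathcal C$.

We have $\mathbf 1_S\le\lambda/\gamma_1$, and $\pi u=\pi w$ because $u-w$ is parallel to $\nu$. So (5) yields
$$|u-w|\le\frac{\lambda s}{\gamma_1}+C|w|^2,\qquad \lambda|\pi u-w|=\lambda|\langle\nu,w\rangle|\le\lambda s+C|w|^2 .$$
Integrating, we get
$$\|u-w\|_1+\|\lambda(\pi u-w)\|_1=O(E). \tag{7}$$

*Step 2: the state.* Let $\tilde x$ be the trajectory of $\tilde u$, let $\xi:=\tilde x-\bar x$, and let $y$ solve (2) for the direction (6). As long as $|\xi|<\rho_0$,
$$\dot\xi=f_x[t]\xi+f_u[t]w+O(|\xi|^2+|w|^2),\qquad\xi(0)=0. \tag{8}$$
Hence $|\dot\xi|\le(\|f_x[t]\|+C)|\xi|+C|w|$, and Gronwall's lemma gives $|\xi|\le C\|w\|_2\le C\varepsilon$. For small $\varepsilon$, therefore, $|\xi|$ stays below $\rho_0/2$ and these estimates hold on all of $[0,1]$. In particular $\|\xi\|_\infty^2=O(E)$. Subtracting (2) from (8), and using Gronwall's lemma and (7), we obtain
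$$\|\xi-y\|_\infty\le C\big(\|w-u\|_1+\|\xi\|_\infty^2+\|w\|_2^2\big)=O(E). \tag{9}$$

*Step 3: the cost.* Put $\Delta\mathcal H:=\mathcal H(t,\tilde x,p,\tilde u)-\mathcal H[t]$, so that $\ell(t,\tilde x,\tilde u)-\ell[t]=\langle p,\dot\xi\rangle-\Delta\mathcal H$. Integrate $\langle p,\dot\xi\rangle$ by parts using the adjoint equation, and then apply Taylor's formula:
$$\begin{aligned}
J(\tilde u)-J(\bar u)&=\varphi(\tilde x(1))-\varphi(\bar x(1))-\varphi'(\bar x(1))\xi(1)-\int_0^1\big(\Delta\mathcal H-\mathcal H_x[t]\xi\big)dt\\
&=\tfrac12\varphi''(\bar x(1))\,\xi(1)^2-\int_0^1\Big(\lambda\langle\nu,w\rangle+\tfrac12\mathcal H''[t](\xi,w)^2\Big)dt+o(E).
\end{aligned}$$
Here we used that the Taylor remainders total $o(\|\xi\|_\infty^2+\|w\|_2^2)$. Substituting $\langle\nu,w\rangle$ from (5) and recalling the definition of $E$, we find
$$J(\tilde u)-J(\bar u)=E+\frac12\left[\varphi''(\bar x(1))\,\xi(1)^2+\int_0^1\Big(\lambda Gw^2-\mathcal H''[t](\xi,w)^2-\gamma_2|w|^2\Big)dt\right]+o(E).$$

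Inside the bracket, replace $\xi$ by $y$. Replace $w$ by $\pi u$ in the term $\lambda Gw^2$, and by $u$ in the other terms. All the forms involved are symmetric and uniformly bounded, and $\xi,y,w,u,\pi u$ are uniformly $O(\varepsilon)$. By the identity $Aa^2-Ab^2=A(a+b,a-b)$ and by (7) and (9), the bracket changes by at most
$$C\varepsilon\big(\|\xi-y\|_\infty+\|u-w\|_1+\|\lambda(\pi u-w)\|_1\big)=O(\varepsilon E).$$
Consequently
$$J(\tilde u)-J(\bar u)=E+\tfrac12\big[\Omega(u)-\gamma_2\|u\|_2^2\big]+o(E).$$
Since $u\in\mathcal C$, the bracket is nonnegative by (3), and (4) follows for small $\varepsilon$. Finally, $E>0$ unless $\tilde u=\bar u$ a.e. ∎

The theorem also covers, for problem (P), Osmolovskii's condition based on growth of the Hamiltonian (see [7] and [8, Thm. 4.2]). The second half of the deduction below is a version of one implication of [8, Prop. 4.1].

**Corollary 3.2** *Assume (H1)–(H3), and let $(\bar x,\bar u,p)$ be an extremal. Suppose that, for some $c,\delta>0$:*

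*(i) $\Omega(u)\ge c\|u\|_2^2$ for all $u\in L^\infty$ with $u(t)\in T(t)$ and $\mathcal H_u[t]u(t)=0$ a.e.;*

*(ii) for a.e. $t$ with $0<\lambda(t)<\delta$ and all $v\in U(t)\cap B(\bar u(t),\delta)$,*
$$\mathcal H[t]-\mathcal H(t,\bar x(t),p(t),v)\ge c\,|v-\bar u(t)|^2 .$$

*Then (3) holds with $\gamma_2=c/2$ and some $\gamma_1>0$, so the conclusions of Theorem 3.1 hold.*

**Proof.** Take $\gamma_1=h^2$ and $M:=\{t\mid0<\lambda(t)<h^2\}$. The measure $|M|$ tends to $0$ as $h\to0+$, and $o(\cdot)$ now refers to this limit.

Let $t\in M$, let $e$ be a unit vector with $\langle\nu,e\rangle\le0$, and put $v:=\bar u+he-Kh^2\nu$. For small $h$,
$$g(t,v)\le-Kh^2+\tfrac K2(h+Kh^2)^2\le0,\qquad \mathcal H_u[t](v-\bar u)=O(h^3).$$
So (ii) and Taylor's formula give $-\mathcal H_{uu}[t]e^2\ge2c-o(1)\ge c$, uniformly in $t$ and $e$. This inequality is even in $e$, so it holds for every unit vector.

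Now let $u\in\mathcal C$. Condition (i) applies to $u_0:=u-\mathbf 1_Mu$. The solutions of (2) for $u$ and $u_0$ are uniformly $O(\|u\|_2)$, and they differ by at most $C\|\mathbf 1_Mu\|_1\le C|M|^{1/2}\|u\|_2$. Since also $\lambda<h^2$ on $M$,
$$\Omega(u)=\Omega(u_0)-\int_M\mathcal H_{uu}[t]u^2\,dt+o(1)\|u\|_2^2\ \ge\ (c-o(1))\|u\|_2^2 .$$
It remains to fix $h$ small. ∎

**Example 1** (after [8, Example 4.1]) The positivity of $\gamma_1$ enters the proof of Theorem 3.1 only through $\mathbf 1_S\le\lambda/\gamma_1$, and it cannot be dispensed with. Take $n=m=1$, $x_0=0$, $\varphi=0$, $f=u$, $\ell=tu-u^2$ and $g=-u$. Then $\bar x=\bar u=p=0$ is an extremal with $\lambda(t)=t$. If $S$ were replaced by $\{\lambda>0\}$, the cone $\mathcal C$ would be $\{0\}$ and (3) would hold trivially. Yet $J(h\mathbf 1_{[0,h]})=-h^3/2<J(0)$ for every $h\in(0,1]$.
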